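\documentclass[fleqn,11pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\GGG}{\boldsymbol{\mathcal G}}
\newcommand{\NN}{\mathbb N}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bq}{\boldsymbol q}
\newcommand{\bs}{\boldsymbol s}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\by}{\boldsymbol y}
\newcommand{\vbar}{\overline{\boldsymbol v}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sri}{sri}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
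\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{Proximity for Sums of Composite Functions: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Combettes, D\~ung, and V\~u on the
computation of the proximity operator of a sum of composite convex functions
in Hilbert spaces. The theorem is obtained in full, with no appeal to a duality
theorem, to subdifferential calculus, or to the theory of monotone or
nonexpansive operators. Explicit error bounds follow from the proof.
\end{abstract}

\begin{keyword}
Best approximation \sep convex optimization \sep duality \sep
proximity operator \sep uniform boundedness principle
\end{keyword}
\end{frontmatter}

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space and $\Gamma_0(\HH)$ is the set of
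proper lower semicontinuous convex functions from $\HH$ to
$\left]-\infty,+\infty\right]$. Moreau \cite{More65} attached to each
$f\in\Gamma_0(\HH)$ its proximity operator $\prox_f$, which sends $z\in\HH$ to
the unique minimizer of $f+\|\cdot-z\|^2/2$. If $f$ is the indicator function
$\iota_C$ of a nonempty closed convex set $C$, this is the projector $P_C$. The
obtuse angle criterion for projections carries over in the form
\begin{equation}
\label{e:prox}
p=\prox_fz\quad\Leftrightarrow\quad
(\forall u\in\HH)\quad f(u)\geq f(p)+\scal{u-p}{z-p}.
\end{equation}
In \cite{Jmaa11}, Combettes, D\~ung, and V\~u studied the computation of
$\prox_fz$ in the following setting.

\begin{problem}
\label{prob:1}
For $1\leq i\leq m$, the data are a real Hilbert space $\GG_i$, a nonzero
bounded linear operator $L_i\colon\HH\to\GG_i$, a function
$g_i\in\Gamma_0(\GG_i)$, a vector $r_i\in\GG_i$, and a weight $\omega_i>0$,
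with $\sum_{i=1}^m\omega_i=1$. Given $z\in\HH$,
\begin{equation}
\label{e:primal}
\underset{x\in\HH}{\mathrm{minimize}}\;\;
\sum_{i=1}^m\omega_ig_i(L_ix-r_i)+\frac12\|x-z\|^2.
\end{equation}
\end{problem}

Their main result \cite[Theorem~2.2]{Jmaa11} concerns a splitting algorithm
with variable step sizes, relaxations, and summable errors. It asserts that,
under a qualification condition, the primal iterates converge strongly and the
dual iterates converge weakly. The arguments known to us for this result, or
for parts of it, are the following.
\begin{enumerate}
\item[A)]
The proof in \cite{Jmaa11} is a reduction to \cite[Theorem~3.7]{Svva10}. That
theorem rests on Fenchel--Rockafellar duality and the subdifferential sum rule
\cite[Section~2.8]{Zali02}, on the differentiability of Moreau envelopes, and
on the convergence theorem for the forward-backward algorithm
\cite[Theorem~3.4]{Smms05}.
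\item[B)]
In \cite[Section~5]{Opti14} and \cite[Section~8.4.4]{Acta24}, a
forward-backward theorem is applied directly to a dual monotone inclusion. The
sum rule is still needed to pass from the qualification condition to the
solvability of this inclusion. The proof of the forward-backward theorem in
\cite[Theorem~4.1]{Opti14} uses results on quasi-Fej\'er sequences and the
weak-strong closedness of the graph of a maximally monotone operator. An
alternative based on enlargements of such operators is given in \cite{Svai12}.
\item[C)]
For a constant step size and in the absence of errors, a short argument appears
in \cite[Theorem~6]{Adly25}. It presupposes a dual solution and takes weak
convergence from the Krasnosel'ski\u{\i}--Mann theorem.
\end{enumerate}
Thus, each complete proof combines a general duality theorem with a general
convergence theorem. We show that Problem~\ref{prob:1} requires neither. The
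key observation is that, once a linear term is moved from one summand to the
other, the dual objective is, up to a constant, the sum of two nonnegative
functions with a common zero. This single identity yields the primal solution,
shows that each half of an iteration moves no farther from any dual solution,
and identifies the weak cluster points by lower semicontinuity alone. The proof
is in Section~\ref{sec:2}, and two quantitative consequences are drawn in
Section~\ref{sec:3}.

All scalar products are written $\scal{\cdot}{\cdot}$, all norms are written
$\|\cdot\|$, and $\rightharpoonup$ stands for weak convergence. For
$f\in\Gamma_0(\HH)$, $\dom f$ is the set where $f$ is finite and
$f^*\colon u\mapsto\sup_{x\in\HH}(\scal{x}{u}-f(x))$. For a convex set $C$, we
put $\cone C=\bigcup_{\lambda>0}\lambda C$, and $\sri C$ is the set of points
$x\in C$ such that $\cone(C-x)$ is a closed vector subspace. We use two facts
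from convex analysis: \eqref{e:prox}, and the fact that $f^*\in\Gamma_0(\HH)$
and $f^{**}=f$ for every $f\in\Gamma_0(\HH)$
\cite[Proposition~12.26 and Corollary~13.38]{Livre17}. From functional analysis
we use the uniform boundedness principle and the fact that a bounded sequence
in a Hilbert space has a weakly convergent subsequence.

\section{Main result}
\label{sec:2}

We first recall the algorithm and the theorem of \cite{Jmaa11}. The vector
$a_{i,n}\in\GG_i$ is the error made in the $i$th proximal step of iteration
$n$.

\begin{algorithm}
\label{algo:1}
Put $\rho=(\max_{1\leq i\leq m}\|L_i\|)^{-2}$, fix
$\varepsilon\in\left]0,\min\{1,\rho\}\right[$ and
$(v_{i,0})_{1\leq i\leq m}\in\GG_1\times\cdots\times\GG_m$, and iterate
\begin{equation}
\label{e:algo}
\begin{array}{l}
\text{For}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
x_n=z-\sum_{i=1}^m\omega_iL_i^*v_{i,n}\\[1mm]
\gamma_n\in[\varepsilon,2\rho-\varepsilon],\quad
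\lambda_n\in[\varepsilon,1]\\[1mm]
\text{For}\;i=1,\ldots,m\\
\left\lfloor
\begin{array}{l}
p_{i,n}=\prox_{\gamma_ng_i^*}\big(v_{i,n}+\gamma_n(L_ix_n-r_i)\big)\\[1mm]
v_{i,n+1}=v_{i,n}+\lambda_n(p_{i,n}+a_{i,n}-v_{i,n}).
\end{array}
\right.
\end{array}
\right.
\end{array}
\end{equation}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~2.2]{Jmaa11}}]
\label{t:1}
Assume that
\begin{equation}
\label{e:cq}
(r_i)_{1\leq i\leq m}\in\sri\menge{(L_ix-y_i)_{1\leq i\leq m}}
{x\in\HH,\;y_1\in\dom g_1,\ldots,y_m\in\dom g_m}
\end{equation}
and that $\sum_{n\in\NN}\|a_{i,n}\|<+\infty$ for $1\leq i\leq m$. Then
Problem~\ref{prob:1} has exactly one solution $x$, and the sequences produced
by Algorithm~\ref{algo:1} behave as follows.
\begin{enumerate}
\item[\textup{(i)}]
For $1\leq i\leq m$, there is $v_i\in\GG_i$ such that
$v_{i,n}\rightharpoonup v_i$. The family $(v_i)_{1\leq i\leq m}$ solves
\begin{equation}
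\label{e:dual}
\underset{w_1\in\GG_1,\ldots,\,w_m\in\GG_m}{\mathrm{minimize}}\;\;
\frac12\bigg\|z-\sum_{i=1}^m\omega_iL_i^*w_i\bigg\|^2
+\sum_{i=1}^m\omega_i\big(g_i^*(w_i)+\scal{w_i}{r_i}\big),
\end{equation}
and $x=z-\sum_{i=1}^m\omega_iL_i^*v_i$.
\item[\textup{(ii)}]
$\|x_n-x\|\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Equip $\GGG=\GG_1\times\cdots\times\GG_m$ with the scalar product
$\scal{\by}{\bw}=\sum_i\omega_i\scal{y_i}{w_i}$, write $\bv_n$, $\bp_n$,
$\ba_n$ for the vectors with components $v_{i,n}$, $p_{i,n}$, $a_{i,n}$, and
set
\[
L\colon\HH\to\GGG\colon u\mapsto(L_iu)_{1\leq i\leq m}
\quad\text{and}\quad
g\colon\by\mapsto\sum_{i=1}^m\omega_ig_i(y_i-r_i).
\]
Then $g\in\Gamma_0(\GGG)$, $\|L\|^2\leq1/\rho$, and
$L^*\bw=\sum_i\omega_iL_i^*w_i$. Optimizing one coordinate at a time gives
$g^*(\bw)=\sum_i\omega_i(g_i^*(w_i)+\scal{w_i}{r_i})$ and
\begin{equation}
\label{e:pn}
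\bp_n=\prox_{\gamma_ng^*}(\bv_n+\gamma_nLx_n),
\quad\text{where}\quad x_n=z-L^*\bv_n.
\end{equation}
In this notation, \eqref{e:primal} asks for $\prox_{g\circ L}z$,
\eqref{e:dual} asks for a minimizer of the proper function
\[
\Psi\colon\bw\mapsto g^*(\bw)+\tfrac12\|z-L^*\bw\|^2,
\]
and \eqref{e:cq} implies that $V=\cone(\dom g-\ran L)$ is a closed vector
subspace of $\GGG$.

\medskip\noindent
\emph{Step 1: $\Psi$ has a minimizer.}
Since $\|\cdot\|^2/2=\sup_{u\in\HH}(\scal{u}{\cdot}-\|u\|^2/2)$, we have
\begin{equation}
\label{e:sup}
\Psi(\bw)=\sup_{\by\in\dom g,\;u\in\HH}
\Big(\scal{\by-Lu}{\bw}-g(\by)+\scal{u}{z}-\tfrac12\|u\|^2\Big).
\end{equation}
This is a supremum of continuous affine functions whose slopes $\by-Lu$ lie in
$V$. Hence $\Psi$ is weakly lower semicontinuous and $\Psi=\Psi\circ P_V$. We
may therefore take a minimizing sequence $(\bw_k)_{k\in\NN}$ in $V$, with
$\sup_k\Psi(\bw_k)<+\infty$. By \eqref{e:sup},
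$\sup_k\scal{\bs}{\bw_k}<+\infty$ for every $\bs\in\dom g-\ran L$, and hence for
every $\bs\in V=-V$. The uniform boundedness principle in $V$ shows that
$(\bw_k)_{k\in\NN}$ is bounded. A subsequence thus converges weakly, and its
limit $\vbar$ minimizes $\Psi$.

\medskip\noindent
\emph{Step 2: $\Psi-\min\Psi$ is a sum of two nonnegative functions.}
Define
\[
x=z-L^*\vbar\quad\text{and}\quad
\varphi\colon\bw\mapsto g^*(\bw)-g^*(\vbar)-\scal{Lx}{\bw-\vbar}.
\]
Like $g^*$, the function $\varphi$ is convex and weakly lower semicontinuous,
and $\varphi(\vbar)=0$. Expanding $\|z-L^*\bw\|^2=\|x-L^*(\bw-\vbar)\|^2$ gives
\begin{equation}
\label{e:key}
(\forall\bw\in\GGG)\quad
\Psi(\bw)-\Psi(\vbar)=\varphi(\bw)+\tfrac12\|L^*(\bw-\vbar)\|^2.
\end{equation}
At the point $\vbar+t(\bw-\vbar)$, where $0<t<1$, this identity and convexity
yield $0\leq t\varphi(\bw)+t^2\|L^*(\bw-\vbar)\|^2/2$. Dividing by $t$ and
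letting $t\downarrow0$, we get $\varphi\geq0$. By \eqref{e:key}, the set of
solutions to \eqref{e:dual} is therefore
\begin{equation}
\label{e:Z}
Z=\menge{\bw\in\GGG}{\varphi(\bw)=0\;\;\text{and}\;\;z-L^*\bw=x}.
\end{equation}
The inequality $\varphi\geq0$ also says that $\vbar$ maximizes
$\scal{Lx}{\cdot}-g^*$. Thus
$g(Lx)=g^{**}(Lx)=\scal{Lx}{\vbar}-g^*(\vbar)<+\infty$, so that
$g\circ L\in\Gamma_0(\HH)$ and
\[
(\forall u\in\HH)\quad
g(Lu)\geq\scal{Lu}{\vbar}-g^*(\vbar)=g(Lx)+\scal{u-x}{z-x}.
\]
By \eqref{e:prox}, $x=\prox_{g\circ L}z$ is the unique solution to
Problem~\ref{prob:1}.

\medskip\noindent
\emph{Step 3: One iteration.}
Fix $\bw\in Z$ and set $\bq_n=\bv_n+\gamma_nL(x_n-x)$. We have
$L^*(\bv_n-\bw)=x-x_n$ by \eqref{e:Z}, and
$\gamma_n(2-\gamma_n/\rho)\geq\varepsilon(2-\varepsilon/\rho)\geq\varepsilon$.
Hence
\begin{align}
\|\bq_n-\bw\|^2
&=\|\bv_n-\bw\|^2-2\gamma_n\|x_n-x\|^2+\gamma_n^2\|L(x_n-x)\|^2\nonumber\\
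&\leq\|\bv_n-\bw\|^2-\varepsilon\|x_n-x\|^2.
\label{e:half1}
\end{align}
Since $\varphi$ and $g^*-\scal{Lx}{\cdot}$ differ by a constant, \eqref{e:pn}
reads $\bp_n=\prox_{\gamma_n\varphi}\bq_n$. As $\varphi(\bw)=0$, \eqref{e:prox}
gives
\begin{equation}
\label{e:half2}
2\gamma_n\varphi(\bp_n)\leq2\scal{\bp_n-\bw}{\bq_n-\bp_n}
=\|\bq_n-\bw\|^2-\|\bp_n-\bw\|^2-\|\bq_n-\bp_n\|^2.
\end{equation}
Adding \eqref{e:half1} and \eqref{e:half2}, we obtain
$\|\bp_n-\bw\|^2\leq\|\bv_n-\bw\|^2-\delta_n$, where
\begin{equation}
\label{e:delta}
\delta_n=\varepsilon\|x_n-x\|^2+\|\bq_n-\bp_n\|^2
+2\varepsilon\varphi(\bp_n)
\end{equation}
is a sum of three nonnegative terms. Now put
\[
d_n=\|\bv_n-\bw\|,\quad
b_n=\|(1-\lambda_n)\bv_n+\lambda_n\bp_n-\bw\|,\quad
\alpha_n=\sum_{k\geq n}\|\ba_k\|.
\]
Then $b_n^2\leq d_n^2-\varepsilon\delta_n$ by convexity of $\|\cdot\|^2$, and in
particular $b_n\leq d_n$. Moreover, $d_{n+1}\leq b_n+\|\ba_n\|$ by
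\eqref{e:algo}. Therefore
\begin{equation}
\label{e:descent}
(d_{n+1}+\alpha_{n+1})^2\leq(b_n+\alpha_n)^2
\leq(d_n+\alpha_n)^2-\varepsilon\delta_n.
\end{equation}

\medskip\noindent
\emph{Step 4: Passage to the limit.}
Since $\alpha_n\to0$, \eqref{e:descent} shows that
$(\|\bv_n-\bw\|)_{n\in\NN}$ converges for every $\bw\in Z$, and that
$\delta_n\to0$. By \eqref{e:delta}, $x_n\to x$, which is (ii). Likewise,
$\varphi(\bp_n)\to0$ and $\bp_n-\bv_n=(\bp_n-\bq_n)+\gamma_nL(x_n-x)\to0$.

Let $\bv$ be the weak limit of a subsequence $(\bv_{k_n})_{n\in\NN}$. Then
$\bp_{k_n}\rightharpoonup\bv$, so
$0\leq\varphi(\bv)\leq\lim\varphi(\bp_{k_n})=0$. Also
$x_{k_n}\rightharpoonup z-L^*\bv$, so $z-L^*\bv=x$. Thus $\bv\in Z$. If $\bv'$
is another such limit, then $\bv'\in Z$ as well, and
\[
2\scal{\bv_n}{\bv-\bv'}=\|\bv_n-\bv'\|^2-\|\bv_n-\bv\|^2+\|\bv\|^2-\|\bv'\|^2
\]
converges. Computing its limit along the two subsequences gives
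$\scal{\bv}{\bv-\bv'}=\scal{\bv'}{\bv-\bv'}$, that is, $\bv=\bv'$. Being
bounded, $(\bv_n)_{n\in\NN}$ therefore converges weakly to a point of $Z$. In
view of \eqref{e:Z}, this is (i).
\end{proof}

\begin{remark}
The devices used above are classical, and our contribution is their arrangement
around \eqref{e:key}. The use of uniform boundedness under a condition such as
\eqref{e:cq} is due to Attouch and Brezis \cite{Atto86}; see also
\cite[Chapter~15]{Livre17}. The function $\varphi$ is a Bregman distance of
$g^*$. The closest antecedent of \eqref{e:half1}--\eqref{e:half2} is the
standard forward-backward estimate, as written in \cite[Eq.~(4.12)]{Opti14},
where the forward step is also centered at a solution; a computation like
\eqref{e:half1} occurs in \cite{Adly25} too. Keeping function values in the
proximal inequality is customary in work on convergence rates
\cite{Bell15,Gule91}. Adding the tail $\alpha_n$ is a standard way of handling
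quasi-Fej\'er sequences, and the uniqueness argument in Step~4 goes back to
Opial \cite{Opia67}.
\end{remark}

\begin{remark}
The savings over A) and B) have two sources.
\begin{enumerate}
\item[(i)]
The quadratic term in \eqref{e:primal} supplies the explicit candidate
$x=z-L^*\vbar$, whose optimality follows from $\varphi\geq0$. Of the duality
theorem and the sum rule, only the existence of $\vbar$ remains, and it is read
off from \eqref{e:sup}.
\item[(ii)]
The operator-theoretic estimate has no counterpart of the term
$\varphi(\bp_n)$ in \eqref{e:delta}. Cluster points must then be identified by
constructing approximate solutions to an inclusion and invoking maximal
monotonicity. Here \eqref{e:delta} controls precisely the two conditions in
\eqref{e:Z}. Only $\varphi(\bp_n)$ enters, so it does not matter that errors or
relaxations may make $\Psi(\bv_n)$ infinite.
\end{enumerate}
A tool such as uniform boundedness is to be expected in any proof. Indeed, for
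$m=1$, $g_1=\iota_{\{0\}}$, and $r_1=0$, Theorem~\ref{t:1}(i) implies that
$\ran L_1^*=(\ker L_1)^\bot$ whenever $\ran L_1$ is closed, which is the closed
range theorem in Hilbert spaces.
\end{remark}

\section{Applications}
\label{sec:3}

The constants in the proof are explicit, and we record two consequences. The
notation of Section~\ref{sec:2} remains in force.

\subsection{An error bound for the primal iterates}

As in \cite{Opti14}, condition \eqref{e:cq} can be replaced by the solvability
of the dual problem, and the primal errors are square summable. The proof gives
the following bound on their sum.

\begin{corollary}
\label{c:1}
Assume that \eqref{e:dual} has a solution $\bw$ and that
$\sum_{n\in\NN}\|\ba_n\|<+\infty$. Then the conclusions of Theorem~\ref{t:1}
hold, and
\begin{equation}
\label{e:bound}
\sum_{n\in\NN}\|x_n-x\|^2\leq\frac{1}{\varepsilon^2}
\bigg(\|\bv_0-\bw\|+\sum_{n\in\NN}\|\ba_n\|\bigg)^2.
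\end{equation}
\end{corollary}

\begin{proof}
Condition \eqref{e:cq} was used only in Step~1. To get \eqref{e:bound}, sum
\eqref{e:descent} over $n$ and use $\delta_n\geq\varepsilon\|x_n-x\|^2$.
\end{proof}

\subsection{Best approximation under a Slater condition}

The next problem, considered in \cite[Section~3.1]{Jmaa11}, is
Problem~\ref{prob:1} with $g_i=\iota_{C_i}$ and $\omega_i=1/m$.

\begin{problem}
\label{prob:2}
Given nonempty closed convex sets $C_i\subset\GG_i$ for $1\leq i\leq m$, find
the projection of $z$ onto
$D=\menge{u\in\HH}{L_1u-r_1\in C_1,\ldots,L_mu-r_m\in C_m}$.
\end{problem}

When a strictly feasible point is known, the classical Slater bound on
multipliers removes the unknown $\bw$ from \eqref{e:bound}.

\begin{corollary}
In Problem~\ref{prob:2}, assume that there exist $u\in\HH$ and $\eta>0$ such
that each $C_i$ contains the closed ball with center $L_iu-r_i$ and radius
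$\eta$. Run Algorithm~\ref{algo:1} with $g_i=\iota_{C_i}$, $\omega_i=1/m$,
$v_{i,0}=0$, and $a_{i,n}\equiv0$. Then
\begin{equation}
\sum_{n\in\NN}\|x_n-P_Dz\|^2\leq\frac{m\|u-z\|^4}{4\varepsilon^2\eta^2}.
\end{equation}
\end{corollary}

\begin{proof}
If $\bs\in\GGG$ and $\|\bs\|\leq\eta/\sqrt m$, then $\|s_i\|\leq\eta$ for every
$i$, and so $g(Lu+\bs)=0$. Hence $\dom g-\ran L$ is a neighborhood of $0$,
\eqref{e:cq} holds, and \eqref{e:dual} has a solution $\bw$. Taking
$\by=Lu+\bs$ in \eqref{e:sup} gives
\[
\scal{\bs}{\bw}+\scal{u}{z}-\tfrac12\|u\|^2
\leq\Psi(\bw)\leq\Psi(0)=\tfrac12\|z\|^2.
\]
Maximizing over $\bs$, we obtain $\|\bw\|\leq\sqrt m\,\|u-z\|^2/(2\eta)$. It
remains to apply Corollary~\ref{c:1}.
\end{proof}

\end{document}
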